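\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dg}{\operatorname{dg}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\lsup}{\lambda_{\mathrm{sup}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Closed-Form Descent Directions toward Flat Minima in Arbitrary Networks: Reducing the Maximum Hessian Eigenvalue with an Optimal Number of Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January 2027}{}
\maketitle

\begin{abstract}
The flatness hypothesis links the generalization of a neural network (NN) to the maximum eigenvalue $\lambda_1$ of its loss Hessian $H$.
Omae et al.\ recently obtained, in closed form, the steepest descent direction of the Wolkowicz-Styan (WS) upper bound on $\lambda_1$.
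However, their formula covers only three-layer NNs with the binary cross-entropy (CE) loss, and it does not guarantee that $\lambda_1$ itself decreases.
This study addresses both restrictions.
For every smooth feedforward architecture and every smooth loss, we derive closed-form gradients of the WS bound and of a new upper bound $\Lambda$, which is an expression in radicals of $\tr H,\dots,\tr H^m$.
We then prove that $\nabla\Lambda$ approximates $\nabla\lambda_1$.
With $D$ parameters and a small relative eigenvalue gap $\gamma$, a normalized error $\varepsilon$ is reached with $m=(1+o(1))\ln(D/\varepsilon)/(2\sqrt{\gamma})$ traces.
As long as the leading term is at most $D/4$, this number is optimal among all differentiable functions of the traces, including the constant $1/2$.
With too few traces, there are local minima at which the steepest descent direction of every homogeneous trace-based upper bound increases $\lambda_1$.
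For the WS bound, this occurs in a three-layer NN with seven parameters.
The results are theoretical, and no claim about test performance is made.
\end{abstract}

\section{Introduction}
Why trained neural networks (NNs) generalize is only partly understood.
The flatness hypothesis~\cite{hochreiter} proposes that solutions in flat regions of the loss generalize better than solutions in sharp regions.
A standard measure of sharpness is the maximum eigenvalue $\lambda_1$ of the loss Hessian, so the natural direction toward flat minima is $-\nabla\lambda_1$.
Numerical methods can estimate this direction, but they do not display its dependence on the data and the weights.
For this reason, Omae et al.\ replaced $\lambda_1$ by the Wolkowicz-Styan (WS) upper bound~\cite{omae1} and derived the gradient of that bound in closed form~\cite{omae2}.
Two problems remain.
First, their theorem requires one hidden layer and the binary cross-entropy (CE) loss, and they left other architectures and tasks as future work.
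Second, lowering an upper bound need not lower the quantity that it bounds.

The objective of this study is therefore a closed-form direction that applies to any architecture and is provably close to $-\nabla\lambda_1$.
We first give the gradient of every differentiable function of the Hessian traces for arbitrary depth, connectivity, weight sharing, and loss.
This contains the main theorem of~\cite{omae2} as a special case.
We then construct a smooth upper bound from the first $m$ traces, which we call the ``Chebyshev upper bound.''
Its formula involves no eigenvalue, eigenvector, or limit.
Nevertheless, its gradient agrees with $\nabla\lambda_1$ up to an explicit error once $m$ exceeds a threshold that is logarithmic in the number of parameters.

We also show that this threshold cannot be lowered asymptotically.
The obstruction already appears at local minima of the three-layer model of~\cite{omae2}, where the WS direction can make the loss sharper.
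The higher traces are thus necessary for a descent guarantee.

\section{Related Works}
\subsection{Flat Minima and Algorithms for Sharpness Reduction}
Following Hochreiter and Schmidhuber~\cite{hochreiter}, many training methods have been designed to favor flat solutions.
Foret et al.~\cite{foret} minimized the worst loss in a neighborhood of the parameters, and Liu et al.~\cite{liu} penalized a stochastic estimate of the Hessian trace.
Omae et al.~\cite{omae2} penalized the WS bound under the name Hessian Spectral Range (HSR) regularization.

\subsection{Numerical Approaches to Eigenspectrum Analysis}
Pearlmutter~\cite{pearlmutter} computed Hessian-vector products by differentiating backpropagation along a vector.
Sandler et al.~\cite{sandler} differentiated once more and combined the result with power iteration to obtain the gradient of the spectral radius.
Han et al.~\cite{han} estimated gradients of spectral sums through Chebyshev expansions.
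Acceleration by Chebyshev polynomials, with its square-root dependence on the eigenvalue gap, is classical~\cite{saad}.

\subsection{Analytical Approaches to Eigenspectrum Analysis}
Bishop~\cite{bishop} gave exact expressions for the Hessian entries, and Bolshim and Kugaevskikh~\cite{bolshim} analyzed the Hessian of general acyclic architectures.
Singh et al.~\cite{singh} derived Hessian eigenvalues for linear networks.
For nonlinear three-layer networks, Omae et al.\ derived the first two traces~\cite{omae1} and their gradients~\cite{omae2}.

\subsection{Eigenvalue Bounds from Traces}
The WS bound~\cite{ws} uses two traces.
Nesterov~\cite{nesterov} smoothed the spectral radius by means of traces of high powers, which gives a relative error of order $(\ln D)/m$ for a $D\times D$ matrix.
The closest work to our construction is that of Anari et al.~\cite{anari}.
They reached the order $(\ln D)^2/m^2$ by searching over scales and testing the trace of a Chebyshev polynomial at each scale, and they proved a nearly matching lower bound.
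Their results concern the value of the eigenvalue.
The output of their search is discontinuous, and its gradient is not studied.

\subsection{Originality of This Study}
Several ingredients of this paper are borrowed.
The use of Chebyshev traces and the rate in Theorem~\ref{th_main}(ii) are due to~\cite{anari}.
Theorem~\ref{th_T} applies the calculus of~\cite{pearlmutter,sandler} to a whole second-order operator at once, as is done for the Laplacian in~\cite{li}.
The proof of Theorem~\ref{th_low} uses classical interpolation at Chebyshev extrema~\cite{rivlin}.

Our contributions are the following three.
The first is the extension of~\cite{omae2} to all architectures and losses.
The second is a smooth formula in radicals that finds the Chebyshev scale without a search, together with an error bound for its \emph{gradient}.
The third is a matching lower bound for gradients that is realized by actual networks.

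\section{Overview of the Model}
Notation for matrices and derivatives is collected in Appendix~\ref{app_not}.

\subsection{Model Assumptions and Loss Function}\label{sec_model}
Let $x\in\mathbb{R}^M$ be the input, and list all $N$ hidden and output units in the order of evaluation.
Their pre-activations $y\in\mathbb{R}^N$ and activations $r\in\mathbb{R}^N$ satisfy
\begin{equation}
y=Wh,\qquad h=\begin{bmatrix}1\\x\\r\end{bmatrix},\qquad r_a=f_a(y_a),\qquad W=W_0+\sum_{d=1}^D\theta_dW_d. \label{eq_model}
\end{equation}
Here, $\theta\in\mathbb{R}^D$ is the parameter vector, $D\ge2$, and the matrices $W_0,\dots,W_D$ are fixed.
We write $A$ and $A_d$ for the last $N$ columns of $W$ and $W_d$.
The network is feedforward, which means that $A_0,\dots,A_D$ are strictly lower triangular.
For $I$ training samples, the loss is
\[
L(\theta)=\sum_{i=1}^I\ell_i(y_i).
\]
The only assumption on $f_a$ and $\ell_i$ is that they are $C^3$ near the points where they are evaluated.

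This model includes fully connected networks of any depth, with losses for classification or regression.
A matrix $W_d$ with several nonzero entries describes a shared weight, as in convolutional and unrolled recurrent networks.
Linear units and the fixed matrix $W_0$ describe skip connections.
Since $4uv=(u+v)^2-(u-v)^2$, suitable unit-wise activations also express attention and layer normalization.
The model of~\cite{omae2} has one hidden layer, one output unit $z$, and $\ell_i=\ln(1+e^{z})-q_iz$ with labels $q_i\in\{0,1\}$.

Let $H=\nabla^2L$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_D$.
We assume that $H$ is not a multiple of the identity $E$, as is also required in~\cite{omae2}.
The spectral range and the relative gap are
\[
\Delta=\lambda_1-\lambda_D>0,\qquad \gamma=(\lambda_1-\lambda_2)/\Delta .
\]
For a symmetric matrix $P$, we define $\cT(P)\in\mathbb{R}^D$ by
\begin{equation}
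\cT(P)_d=\tr\Big(P\,\frac{\partial H}{\partial\theta_d}\Big),\qquad\text{so that}\qquad \nabla\tr H^k=k\,\cT(H^{k-1}). \label{eq_Tdef}
\end{equation}
For an orthonormal eigenbasis $u_1,\dots,u_D$ of $H$, we put
\[
g_d=\cT(u_du_d^\top),\qquad G=\max_d\|g_d\|.
\]
If eigenvalues repeat, we use a basis that minimizes $G$.
By first-order perturbation theory, $g_d=\nabla\lambda_d$ whenever $\lambda_d$ is simple.
Thus $G$ is the size of the largest eigenvalue gradient, and it serves as our unit for gradient errors.

\subsection{Wolkowicz-Styan Upper Bound}
The WS bound~\cite{ws} is
\[
\lambda_1\le\lsup=\mu+\sqrt{D-1}\,\sigma,\qquad \mu=\frac{\tr H}{D},\qquad \sigma^2=\frac{\tr H^2}{D}-\mu^2 .
\]
It can be far from $\lambda_1$.
If half of the eigenvalues are $1$ and the others are $0$, then $\lsup=(1+\sqrt{D-1})/2$.

\subsection{Chebyshev Upper Bound}
Fix an even integer $m$ and a real number $\tau\ge1$, and put
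\[
n=\lceil3\tau\rceil+\lceil\log_2\log_2m\rceil,\qquad \varepsilon_\tau=500\,nD\tau e^{-2\tau}.
\]
We call $(m,\tau)$ \emph{admissible} if $m\ge2\tau+3$ and $\varepsilon_\tau\le1$.
This condition depends on the network only through $D$.

We first shift the spectrum by means of the Schatten norm $\|Y\|_m=(\tr Y^m)^{1/m}$:
\begin{equation}
c_+=\mu+\|H-\mu E\|_m,\qquad c_-=c_+-\|c_+E-H\|_m,\qquad B=H-c_-E. \label{eq_shift}
\end{equation}
Let $T_k$ be the Chebyshev polynomial of degree $k$.
We set $\psi_0(x)=x^m$ and $\psi_0^{-1}(t)=t^{1/m}$.
For $\rho>0$ and $t>1$, we set
\begin{equation}
\psi_\rho(x)=T_{m/2}\Big(\frac{2x}{\rho}-1\Big)^2,\qquad
\psi_\rho^{-1}(t)=\frac{\rho}{4}\Big[\big(\sqrt t+\sqrt{t-1}\big)^{1/m}+\big(\sqrt t-\sqrt{t-1}\big)^{1/m}\Big]^2. \label{eq_psi}
\end{equation}
Let $S_j=\cosh^2\tau+(n-j)D$ for $0\le j<n$, and let $S_n=1$.
The Chebyshev upper bound is
\begin{equation}
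\Lambda(\theta)=c_-+\rho_{n+1},\qquad \rho_0=0,\qquad
\rho_{j+1}=\psi_{\rho_j}^{-1}\Big(\frac{\tr\psi_{\rho_j}(B)}{S_j}\Big)\quad(0\le j\le n). \label{eq_Lambda}
\end{equation}
The numbers $\rho_1,\dots,\rho_n$ approach the top eigenvalue of $B$ from below, and the last step converts $\rho_n$ into an upper bound.
Every trace above is the trace of a polynomial in $H$ of degree at most $m$.
Hence $\Lambda$ is obtained from $\tr H,\dots,\tr H^m$ by a fixed finite sequence of arithmetic operations and radicals.
This is the meaning of ``closed form'' in this paper.

\section{Steepest Descent Direction of the Chebyshev Upper Bound}
\subsection{Main Theorem}
The following theorem gives the steepest descent directions of both bounds and compares the new one with that of $\lambda_1$.

\begin{theorem}\label{th_main}
For every network and loss of Section~\ref{sec_model} and every admissible $(m,\tau)$, the function $\Lambda$ is well defined and $C^1$ wherever $\Delta>0$, and the following hold.
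\begin{enumerate}
\item[(i)] With $P_\Lambda$ from Theorem~\ref{th_P} and $\cT$ from Theorem~\ref{th_T},
\begin{equation}
-\nabla\lsup=-\cT\Big(\frac{E}{D}+\frac{\sqrt{D-1}}{D\sigma}(H-\mu E)\Big),\qquad -\nabla\Lambda=-\cT(P_\Lambda). \label{eq_main1}
\end{equation}
\item[(ii)] Without any assumption on the gap,
\begin{equation}
0\le\Lambda-\lambda_1\le11\Big(\frac{2\tau+3}{m}\Big)^2\Delta. \label{eq_main2}
\end{equation}
\item[(iii)] If $\gamma>0$ and $m\ge(\tau+3)/\sqrt{\gamma}+\ln D$, then
\begin{equation}
\Lambda-\lambda_1\le\varepsilon_\tau\Delta,\qquad \|\nabla\Lambda-\nabla\lambda_1\|\le\varepsilon_\tau G. \label{eq_main3}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app_main}.\end{proof}

For a three-layer NN with the binary CE loss, the first formula in Eq.~\eqref{eq_main1} is the main theorem of~\cite{omae2}.
Parts (ii) and (iii) have no counterpart there.
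Under the hypothesis of (iii), $-\nabla\Lambda$ is a strict descent direction of $\lambda_1$ as soon as $\varepsilon_\tau G<\|\nabla\lambda_1\|$.

The required number of traces grows slowly with the size of the network.
For $D=10^8$ and $\gamma\ge1/4$, the choice $(m,\tau)=(64,19)$ gives $\varepsilon_\tau<0.002$.
Moreover, the gap does not enter the definition of $\Lambda$.
With $\tau=\sqrt m$ and $m\to\infty$, we obtain $\nabla\Lambda\to\nabla\lambda_1$ at every point where $\lambda_1$ is simple.

\subsection{Gradient with Respect to the Hessian}
The first component of the direction is independent of the architecture.

\begin{theorem}\label{th_P}
We have $\mathrm{d}\Lambda=\tr(P_\Lambda\,\mathrm{d}H)$ with
\begin{equation}
P_\Lambda=P_{n+1}+(1-\tr P_{n+1})P_-, \label{eq_P}
\end{equation}
where
\begin{align}
&Q_j=\frac{\psi_{\rho_j}'(B)}{S_j\,\psi_{\rho_j}'(\rho_{j+1})},\qquad P_1=Q_0,\qquad
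P_{j+1}=Q_j+\frac{\rho_{j+1}-\tr(Q_jB)}{\rho_j}\,P_j\quad(1\le j\le n), \label{eq_Pj}\\
&Q_+=\Big(\frac{H-\mu E}{c_+-\mu}\Big)^{m-1},\qquad P_+=Q_++(1-\tr Q_+)\frac{E}{D}, \nonumber\\
&Q_-=\Big(\frac{c_+E-H}{c_+-c_-}\Big)^{m-1},\qquad P_-=Q_-+(1-\tr Q_-)P_+ . \nonumber
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app_main}.\end{proof}

Thus $P_\Lambda$ is a polynomial in $H$ of degree at most $m-1$, and its coefficients are closed-form functions of the traces.

\subsection{Gradients of the Hessian Traces}
It remains to express $H$ and $\cT$ through the network.
The following quantities belong to one sample, whose index $i$ is omitted.
Let $U$ and $V$ be the $N\times D$ matrices with columns $U_{:d}=W_dh$ and $V_{:d}=A_d^\top\delta$, where
\begin{align*}
&R=(E-AF')^{-1}=\sum_{k=0}^{N-1}(AF')^k,\qquad \delta=R^\top\ell',\qquad C=\ell''+F''\diag(A^\top\delta).
\end{align*}
We further define
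\begin{align*}
&X=RU,\qquad Z=R^\top(CX+F'V),\qquad
J=\begin{bmatrix}U\\V\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}R^\top CR&R^\top F'\\F'R&0\end{bmatrix}.
\end{align*}

\begin{theorem}\label{th_T}
The Hessian is $H=\sum_iJ_i^\top\Gamma_iJ_i$. For every symmetric $P$,
\begin{equation}
\cT(P)_d=\sum_{i=1}^I\Big(\ddot\delta_i^\top W_dh_i+\delta_i^\top A_d\ddot r_i+2\tr\big(A_d^\top Z_iPX_i^\top F_i'\big)\Big), \label{eq_T}
\end{equation}
where, for each sample,
\begin{align}
&\Sigma=XPX^\top,\qquad \xi=\sum_{d=1}^DA_d(F'XP)_{:d},\qquad \zeta=\sum_{d=1}^DA_d^\top(ZP)_{:d}, \nonumber\\
&\ddot y=R\,(AF''\dg\Sigma+2\xi),\qquad \ddot r=F'\ddot y+F''\dg\Sigma, \label{eq_ydd}\\
&\ddot\delta=R^\top\Big(C\ddot y+\ell'''[\Sigma]+F'''\diag(A^\top\delta)\dg\Sigma+2F'\zeta+2F''\dg\big((V+A^\top Z)PX^\top\big)\Big). \label{eq_ddd}
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app_T}.\end{proof}

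The task enters only through $\ell'$, $\ell''$, and $\ell'''$.
For the multi-class CE loss with softmax output $p$ and one-hot label $q$, their output components are
\[
\ell'=p-q,\qquad \ell''=\diag(p)-pp^\top,\qquad \ell'''[\Sigma]=\ell''\,(\dg\Sigma_o-2\Sigma_op),
\]
where $\Sigma_o$ is the output block of $\Sigma$.
For the squared error, $\ell''$ is constant and $\ell'''=0$.

\subsection{Expression by Inner Products of Samples}
The formulas in~\cite{omae2} are sums over samples that involve inner products of the data.
This structure persists at every depth and for every trace.
Suppose that no weight is shared, that is, $W_1,\dots,W_D$ are distinct matrices with one entry equal to $1$ and all others equal to $0$.
Let $\hat\Pi=\sum_{d\ge1}W_d$ and $\Pi=\sum_{d\ge1}A_d$ be the connection masks.
Let $\hat\Gamma$ be block diagonal with blocks $\Gamma_1,\dots,\Gamma_I$, and let $K$ have the blocks
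\begin{equation}
K_{ij}=\begin{bmatrix}\diag\big(\hat\Pi(h_i\odot h_j)\big)&\Pi\odot(\delta_jr_i^\top)\\ \Pi^\top\odot(r_j\delta_i^\top)&\diag\big(\Pi^\top(\delta_i\odot\delta_j)\big)\end{bmatrix}. \label{eq_K}
\end{equation}

\begin{theorem}\label{th_K}
We have $\tr H^k=\tr(K\hat\Gamma)^k$ for $k\ge1$.
Let $P=\pi(H)$ for a polynomial $\pi$, and split each block $\Omega_{ij}$ of $\Omega=\hat\Gamma\pi(K\hat\Gamma)$ into four $N\times N$ blocks $\Omega_{ij}^{11},\Omega_{ij}^{12},\Omega_{ij}^{21},\Omega_{ij}^{22}$. Then
\begin{align*}
J_iPJ_i^\top&=\big(\pi(K\hat\Gamma)K\big)_{ii},\\
\xi_i&=\sum_{j=1}^I\Big(\big(\Pi\odot(\Omega_{ij}^{21})^\top\big)r_j+\delta_j\odot\big(\Pi\dg\Omega_{ij}^{22}\big)\Big),\\
\zeta_i&=\sum_{j=1}^I\Big(r_j\odot\big(\Pi^\top\dg\Omega_{ij}^{11}\big)+\big(\Pi\odot\Omega_{ij}^{12}\big)^\top\delta_j\Big).
\end{align*}
\end{theorem}
\begin{proof}See Appendix~\ref{app_K}.\end{proof}

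Since $X$, $V$, and $Z$ are left multiples of $J$, these formulas cover every occurrence of $P$ in Theorem~\ref{th_T}.
Neither $H$ nor $P$ has to be formed.
In a layered network, the upper left block of $K_{ij}$ contains $1+x_i^\top x_j$ for the first layer and the corresponding inner products of activations for later layers.
For the three-layer model, $\cT(E)$ and $2\cT(H)$ are the single and double sums in Theorems~2--5 of~\cite{omae2}.

\section{Discussion}
\subsection{Number of Traces Needed for the Direction}
One may ask whether a different formula could achieve Eq.~\eqref{eq_main3} with fewer traces.
The gradient of any differentiable function of the first $m$ traces is a linear combination of $\nabla\tr H,\dots,\nabla\tr H^m$.
The next theorem limits all such combinations simultaneously.

\begin{theorem}\label{th_low}
Let $m\ge1$, $0<\gamma<1$, and $\Theta=\cosh(2m\operatorname{artanh}\sqrt\gamma)$.
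In each case below, there are a three-layer $\tanh$ network with $D$ parameters, a training set, and a local minimum of the binary CE loss with relative gap $\gamma$ at which the stated property holds.
\begin{enumerate}
\item[(a)] If $0<\varepsilon\le1/2$ and $D\ge2\varepsilon\Theta+m+4$, every linear combination of $\nabla\tr H,\dots,\nabla\tr H^m$ is at a distance greater than $\varepsilon G$ from $\nabla\lambda_1$.
\item[(b)] If $D\ge3\Theta+m+5$, then $\lambda_1>0$, $G=\|\nabla\lambda_1\|>0$, and
\begin{equation}
\nabla\Phi^\top\nabla\lambda_1=-4\lambda_1\Phi \label{eq_wrong}
\end{equation}
for every differentiable function $\Phi$ of $\tr H,\dots,\tr H^m$ that satisfies $\Phi(sH)=s\Phi(H)$ for $s>0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app_low}.\end{proof}

If $\Phi$ is an upper bound on $\lambda_1$, the right side of Eq.~\eqref{eq_wrong} is negative, so a small step along $-\nabla\Phi$ increases $\lambda_1$.
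One network defeats all such bounds.

Let $m^*(D,\gamma,\varepsilon)$ be the least $m$ for which some function $\Phi$ of the first $m$ traces has the following property.
For every network with $D$ parameters, every loss, and every point with relative gap at least $\gamma$, the function $\Phi$ is differentiable at the corresponding traces and $\|\nabla\Phi-\nabla\lambda_1\|\le\varepsilon G$.

\begin{corollary}\label{cor}
Let $\gamma\to0$, with $D$ and $\varepsilon$ varying so that $0<\varepsilon\le1/2$ and $\ln(D/\varepsilon)/\sqrt\gamma\le D/2$. Then
\[
m^*(D,\gamma,\varepsilon)=(1+o(1))\,\frac{\ln(D/\varepsilon)}{2\sqrt\gamma},
\]
and the Chebyshev upper bound attains this asymptotic value.
\end{corollary}
\begin{proof}See Appendix~\ref{app_cor}.\end{proof}

Some restriction in terms of $D$ is unavoidable, because the first $D$ traces determine the whole spectrum.

\subsection{HSR Regularization for Arbitrary Networks}
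By Eq.~\eqref{eq_main1}, the HSR update of~\cite{omae2} is now defined for any architecture and task, with either $\lsup$ or $\Lambda$ as the penalty.
For a fixed architecture, Theorem~\ref{th_T} evaluates it in time linear in $I$, since $H$ and $\cT(P)$ are single sums.
The double sums in~\cite{omae2} take time quadratic in $I$.

The lower end of the spectrum can be controlled as well.
Applied to the loss $-L$, Theorem~\ref{th_main} gives an upper bound $\Lambda^-$ on $-\lambda_D$.
By Eq.~\eqref{eq_main2},
\[
\Delta\le\Lambda+\Lambda^-\le\Big(1+22\Big(\frac{2\tau+3}{m}\Big)^2\Big)\Delta .
\]
Hence $\Lambda+\Lambda^-$ is a closed-form penalty on the spectral range itself, with a guaranteed relative error.

\section{Worked Example}
We give a small instance of the failure of the WS direction that can be checked by hand.
Consider $z=c+v\tanh(b+w^\top x)$ with $x\in\mathbb{R}^4$, so that $D=7$.
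Class~0 consists of $\pm\sqrt{18}\,e_1$ and six copies of the origin.
Class~1 consists of $\pm4e_2$, $\pm4e_3$, $\pm4e_4$, and two copies of the origin.
This is Lemma~\ref{lem_net} with $a=(9,8,8,8)$ and $t=(1,-1,-1,-1)$.

The point $(w,b,c,v)=(0,0,0,1)$ is a local minimum with spectrum $(9,8,8,8,8,0,0)$.
Writing $e_v$ and $e_b$ for the coordinate vectors of $v$ and $b$, the lemma gives
\[
\nabla\lambda_1=18e_v-36e_b,\qquad \cT(E)=74e_v+60e_b,\qquad \cT(H)=610e_v+444e_b .
\]
Since $\mu=41/7$ and $\sqrt{D-1}/(D\sigma)=1/\sqrt{113}$, we obtain
\[
(\nabla\tr H)^\top\nabla\lambda_1=-828,\qquad
\nabla\lsup^\top\nabla\lambda_1=-\frac17\Big(828+\frac{1080}{\sqrt{113}}\Big).
\]
Both values are negative.
A small step of either trace regularization or WS-based HSR regularization therefore increases $\lambda_1$.

In contrast, $\gamma=1/9$ and $G=\|\nabla\lambda_1\|$ at this point.
Theorem~\ref{th_main}(iii) with $(m,\tau)=(36,8)$ gives $\|\nabla\Lambda-\nabla\lambda_1\|<0.09\,\|\nabla\lambda_1\|$, so a small step along $-\nabla\Lambda$ decreases $\lambda_1$.

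\section{Limitations and Future Work}
This study extended the closed-form direction of~\cite{omae2} to arbitrary feedforward networks and losses.
It also constructed a bound whose gradient approximates $\nabla\lambda_1$ with an asymptotically optimal number of traces.

Several limitations remain.
The gradient estimate requires a gap.
At a repeated top eigenvalue, $\Lambda$ is still differentiable and Eq.~\eqref{eq_main2} still holds, but we do not claim that $\lambda_1$ decreases along $-\nabla\Lambda$.
The optimal constant is determined only as $\gamma\to0$, and the numerical constants have not been optimized.
When the WS bound happens to be nearly exact, $\Lambda$ can be the larger of the two.
Finally, the exact formulas involve matrices of order $D$ or $2NI$, which is expensive for large models, and we report no training experiments.
Cheaper evaluation and the effect on generalization are subjects for future work.

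\appendices
\section{Preliminaries}
\subsection{Notation and Derivative Layout}\label{app_not}
The symbol $\nabla$ denotes the gradient in $\theta$, written as a column, and $\partial_d=\partial/\partial\theta_d$.
A Jacobian has one row for each output.
The gradient, Hessian, and third derivative of $\ell$ in $y$ are $\ell'$, $\ell''$, and $\ell'''$, and $\ell'''[\Sigma]_a=\sum_{b,c}\ell'''_{abc}\Sigma_{bc}$.
The diagonal matrices $F'$, $F''$, and $F'''$ have entries $f_a'(y_a)$, $f_a''(y_a)$, and $f_a'''(y_a)$.
We write $\dg Y$ for the vector of diagonal entries of $Y$, $\odot$ for the entrywise product, and $e_a$ for a coordinate vector.
For a symmetric matrix $Y$, the trace norm $\|Y\|_1$ is the sum of the absolute values of its eigenvalues.

\subsection{Chebyshev Polynomials}
We use the following classical facts~\cite{rivlin}.
First, $T_k(\cos x)=\cos kx$ and $T_k(\cosh x)=\cosh kx$.
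Second, $|T_k|\le1$ and $|T_k'|\le k^2=T_k'(1)$ on $[-1,1]$, and $T_k$ and $T_k'$ are nondecreasing on $[1,\infty)$.
Third, for a real polynomial $p$,
\begin{equation}
\deg p\le k\ \text{ and }\ |p|\le1\text{ on }[-1,1]\quad\Longrightarrow\quad |p(x)|\le T_k(x)\text{ for }x\ge1. \label{eq_ext}
\end{equation}

\begin{lemma}\label{lem_psi}
Let $\rho\ge0$.
\begin{enumerate}
\item[(a)] If $\rho>0$, then $0\le\psi_\rho\le1$ and $|\psi_\rho'|\le m^2/\rho$ on $[0,\rho]$. At $x=\rho\cosh^2(\phi/m)$ with $\phi>0$,
\[
\psi_\rho(x)=\cosh^2\phi,\qquad \psi_\rho'(x)=\frac{m\sinh2\phi}{\rho\sinh(2\phi/m)} .
\]
In particular, $\psi_\rho^{-1}$ in Eq.~\eqref{eq_psi} inverts $\psi_\rho$ on $(\rho,\infty)$.
\item[(b)] If $x'>\rho$ and $0\le x\le x'$, then $\psi_\rho(x)\le\psi_\rho(x')$ and $|\psi_\rho'(x)|\le\psi_\rho'(x')$.
\item[(c)] The function $x\psi_\rho'(x)/\psi_\rho(x)$ is positive and nonincreasing on $(\rho,\infty)$.
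\end{enumerate}
\end{lemma}
\begin{proof}
The case $\rho=0$ is immediate.
For $\rho>0$, we have $\psi_\rho(x)=\frac12\big(1+T_m(2x/\rho-1)\big)$, and the facts above give (a) and (b).
The function in (c) equals $m\tanh\phi/\tanh(\phi/m)$.
Its logarithmic derivative in $\phi$ is $2/\sinh2\phi-2/(m\sinh(2\phi/m))$, which is nonpositive because $m\sinh(2\phi/m)\le\sinh2\phi$.
\end{proof}

\subsection{Hyperbolic Inequalities}
For $x,y\ge0$,
\begin{equation}
\cosh\sqrt{x^2+y^2}\le\cosh x\cosh y\le\cosh(x+y),\qquad \operatorname{arcosh}(e^x)\le x+\sqrt{2x}. \label{eq_hyp}
\end{equation}
The first inequality is convexity of $s\mapsto\cosh\sqrt s$ at the two points $(x\pm y)^2$.
The second follows from the addition formula.
The third follows from $\operatorname{arcosh}(e^x)=x+\ln(1+\sqrt{1-e^{-2x}})$.

\section{Proofs}
\subsection{Proof for Theorems~\ref{th_main} and~\ref{th_P}}\label{app_main}
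Let $\nu_d=\lambda_d-c_-$ be the eigenvalues of $B$, and put
\[
t_j=\tr\psi_{\rho_j}(B),\qquad \bar\tau=\tau+\tfrac12,\qquad \eta=\frac{D}{\cosh^2\tau},\qquad \epsilon_0=D\tau e^{-2\tau}=\frac{\varepsilon_\tau}{500n}.
\]
Admissibility implies
\begin{equation}
\eta\le4\epsilon_0,\qquad n\eta\le0.01,\qquad D^{1/m}\le e,\qquad S_j\le1.01\cosh^2\tau\le\cosh^2\bar\tau\le e^{2\bar\tau}\le e^m. \label{eq_adm}
\end{equation}

\subsubsection{Location of the Scales}
\begin{lemma}\label{lem_shift}
We have $c_+\ge\lambda_1$, $\nu_D\ge0$, and $\Delta\le\nu_1\le D^{2/m}\Delta$.
\end{lemma}
\begin{proof}
Put $\kappa=D^{1/m}$.
The norm $\|Y\|_m$ lies between the spectral norm of $Y$ and $\kappa$ times that norm.
Hence $\lambda_1\le c_+\le\mu+\kappa\Delta$, and so $c_+-\lambda_D\le(1+\kappa)\Delta$.
The same comparison for $c_+E-H$ gives
\[
0\le\lambda_D-c_-\le(\kappa-1)(c_+-\lambda_D)\le(\kappa^2-1)\Delta .
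\]
The claim follows from $\nu_1=\nu_D+\Delta$.
\end{proof}

\begin{lemma}\label{lem_def}
The recursion in Eq.~\eqref{eq_Lambda} is well defined, with $t_j>S_j$ for $1\le j\le n$. Moreover,
\[
0<\rho_1<\dots<\rho_n<\nu_1\le\rho_{n+1},\qquad t_n>\cosh^2\tau .
\]
\end{lemma}
\begin{proof}
Since $\nu_1>0$, we have $\rho_1>\rho_0$.
Suppose that $0\le j<n$ and that $\rho_{j+1}>\rho_j$ has been defined.
The polynomial $\chi=\psi_{\rho_j}/\psi_{\rho_j}(\rho_{j+1})$ is the square of a polynomial of degree $m/2$.
It is at most $1$ on $[0,\rho_{j+1}]$ by Lemma~\ref{lem_psi}(b), and $\sum_d\chi(\nu_d)=S_j>D$.
Therefore $\nu_1>\rho_{j+1}$.

By Eq.~\eqref{eq_ext}, $\chi(\nu_d)\le\psi_{\rho_{j+1}}(\nu_d)$ whenever $\nu_d>\rho_{j+1}$.
The remaining terms of the sum total at most $D-1$.
Thus
\[
t_{j+1}\ge S_j-(D-1)>\cosh^2\tau+(n-j-1)D\ge S_{j+1},
\]
so $\rho_{j+2}$ is defined and exceeds $\rho_{j+1}$.
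Finally, $\psi_{\rho_n}(\rho_{n+1})=t_n\ge\psi_{\rho_n}(\nu_1)$ gives $\rho_{n+1}\ge\nu_1$.
\end{proof}

For $1\le j\le n$, define $\alpha_j>0$ by $\nu_1=\rho_j\cosh^2(\alpha_j/m)$.
This sequence is decreasing, and $\psi_{\rho_j}(\nu_1)=\cosh^2\alpha_j$.

\begin{lemma}\label{lem_prog}
We have $\nu_1\le e\rho_1$ and $\alpha_n\le\tau+3$.
\end{lemma}
\begin{proof}
From $\tr B^m\ge\nu_1^m$ and Eq.~\eqref{eq_adm}, we get $\nu_1/\rho_1\le e^{2\bar\tau/m}\le e$.
Equation~\eqref{eq_hyp} then gives $\alpha_1\le\bar\tau+\sqrt{2m\bar\tau}$.
Put $s_j=\max(\alpha_j/\bar\tau-1,0)$, so that $s_1\le2\sqrt m$.
We claim that
\begin{equation}
s_{j+1}+\tfrac12s_{j+1}^2\le s_j\qquad(1\le j<n). \label{eq_s}
\end{equation}
This is trivial if $s_{j+1}=0$, so assume $\alpha_j>\alpha_{j+1}>\bar\tau$.
Write $\rho_{j+1}=\rho_j\cosh^2(\phi/m)$ with $\phi>0$.
By Eqs.~\eqref{eq_hyp} and~\eqref{eq_adm},
\[
\cosh\phi=\sqrt{t_j/S_j}\ge\frac{\cosh\alpha_j}{\cosh\bar\tau}\ge\cosh(\alpha_j-\bar\tau).
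\]
Since $\cosh(\alpha_j/m)=\cosh(\phi/m)\cosh(\alpha_{j+1}/m)$, Eq.~\eqref{eq_hyp} yields
\[
\alpha_{j+1}^2\le\alpha_j^2-\phi^2\le2\alpha_j\bar\tau-\bar\tau^2 .
\]
Dividing by $\bar\tau^2$ proves Eq.~\eqref{eq_s}.

Equation~\eqref{eq_s} gives $s_{j+1}\le\sqrt{2s_j}$, and hence $s_j\le2m^{2^{-j}}$.
Thus $s_j\le4$ for $j\ge j_0=\lceil\log_2\log_2m\rceil$.
If $s_n=0$, the proof is complete.
Otherwise, for $j_0\le j<n$, Eq.~\eqref{eq_s} gives
\[
\frac1{s_{j+1}}-\frac1{s_j}\ge\frac1{2+s_{j+1}}\ge\frac16 .
\]
Since $n-j_0\ge3\tau$, we obtain $1/s_n\ge1/4+\tau/2=\bar\tau/2$, that is, $\alpha_n\le\bar\tau+2$.
\end{proof}

\subsubsection{Gradient Decomposition}
By $\Delta>0$ and Lemma~\ref{lem_def}, all radicands and denominators in Eqs.~\eqref{eq_shift}--\eqref{eq_Lambda} are positive.
Hence $\Lambda$ is a smooth function of the traces and a $C^1$ function of $\theta$.

Regard $\rho_{j+1}$ as a function of $(B,\rho_j)$.
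Differentiating $S_j\psi_{\rho_j}(\rho_{j+1})=\tr\psi_{\rho_j}(B)$ at fixed $\rho_j$ gives $\mathrm{d}\rho_{j+1}=\tr(Q_j\,\mathrm{d}B)$.
For $j\ge1$, this function is jointly homogeneous of degree one.
By Euler's identity, its partial derivative in $\rho_j$ is $(\rho_{j+1}-\tr(Q_jB))/\rho_j$.
The total differential is therefore $\mathrm{d}\rho_j=\tr(P_j\,\mathrm{d}B)$, with $P_j$ as in Eq.~\eqref{eq_Pj}.

Next, $\mathrm{d}\|Y\|_m=\tr\big((Y/\|Y\|_m)^{m-1}\mathrm{d}Y\big)$ and Eq.~\eqref{eq_shift} give $\mathrm{d}c_\pm=\tr(P_\pm\,\mathrm{d}H)$.
Substituting $\mathrm{d}B=\mathrm{d}H-E\,\mathrm{d}c_-$ into $\mathrm{d}\Lambda=\mathrm{d}c_-+\tr(P_{n+1}\,\mathrm{d}B)$ proves Theorem~\ref{th_P}.

For the WS bound, $\mathrm{d}\mu=\tr(\mathrm{d}H)/D$ and $\mathrm{d}\sigma=\tr((H-\mu E)\,\mathrm{d}H)/(D\sigma)$.
Theorem~\ref{th_main}(i) now follows from Eq.~\eqref{eq_Tdef}.

\subsubsection{Individual Gradients}
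The next lemma shows that differentiating through the scales does little harm.

\begin{lemma}\label{lem_norm}
We have $\|P_-\|_1\le14$ and $\|P_n\|_1/\rho_n\le3n/\nu_1$.
\end{lemma}
\begin{proof}
H\"older's inequality gives $\|Q_\pm\|_1\le D^{1/m}\le e$.
Since $c_+\ge\lambda_1$, we have $0\le\tr Q_-\le e$.
Hence $\|P_+\|_1\le1+2e$ and $\|P_-\|_1\le e+(e-1)(1+2e)<14$.

Fix $0\le j<n$, and let $\omega_d=\psi_{\rho_j}'(\nu_d)/(S_j\psi_{\rho_j}'(\rho_{j+1}))$ be the eigenvalues of $Q_j$.
If $\nu_d\le\rho_{j+1}$, Lemma~\ref{lem_psi}(b) gives $|\omega_d|\le1/S_j\le\eta/D$.
If $\nu_d>\rho_{j+1}$, Lemma~\ref{lem_psi}(c) gives
\[
0<\omega_d\le\frac{\omega_d\nu_d}{\rho_{j+1}}\le\frac{\psi_{\rho_j}(\nu_d)}{S_j\psi_{\rho_j}(\rho_{j+1})}=\frac{\psi_{\rho_j}(\nu_d)}{t_j},
\]
and the right sides sum to at most $1$.
Consequently, $\|Q_j\|_1\le1+\eta$ and $-\eta\le\tr(Q_jB)/\rho_{j+1}\le1+\eta$.
By Eq.~\eqref{eq_Pj}, $\|P_1\|_1\le1+\eta$ and
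\[
\frac{\|P_{j+1}\|_1}{\rho_{j+1}}\le(1+\eta)\Big(\frac1{\rho_1}+\frac{\|P_j\|_1}{\rho_j}\Big)\qquad(1\le j<n).
\]
Therefore $\|P_n\|_1/\rho_n\le n(1+\eta)^n/\rho_1\le ne^{1.01}/\nu_1\le3n/\nu_1$, by Eq.~\eqref{eq_adm} and Lemma~\ref{lem_prog}.
\end{proof}

\begin{lemma}\label{lem_last}
If $\nu_2\le\rho_n$, then
\[
\rho_{n+1}-\nu_1\le5\epsilon_0\nu_1,\qquad \|Q_n-u_1u_1^\top\|_1\le9\epsilon_0,\qquad |\rho_{n+1}-\tr(Q_nB)|\le10\epsilon_0\nu_1 .
\]
\end{lemma}
\begin{proof}
Let $\omega_d=\psi_{\rho_n}'(\nu_d)/\psi_{\rho_n}'(\rho_{n+1})$ be the eigenvalues of $Q_n$.
Since $t_n>\cosh^2\tau$, we have $\rho_{n+1}>\rho_n\cosh^2(\tau/m)$.
For $d\ge2$, Lemma~\ref{lem_psi}(a) and (b) and $2\le2\tau\le m$ give
\[
|\omega_d|\le\frac{m\sinh(2\tau/m)}{\sinh2\tau}\le\frac{2\tau\sinh1}{\sinh2\tau}\le5\tau e^{-2\tau}.
\]
Thus $\sum_{d\ge2}|\omega_d|\le5\epsilon_0$.

For $d=1$, we have $\rho_n<\nu_1\le\rho_{n+1}$.
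Lemma~\ref{lem_psi} gives $0<\omega_1\le1$ and
\[
\frac{\omega_1\nu_1}{\rho_{n+1}}\ge\frac{\psi_{\rho_n}(\nu_1)}{t_n}\ge1-\frac{D-1}{t_n}\ge1-\eta .
\]
It follows that $1-\omega_1\le\eta\le4\epsilon_0$ and
\[
0\le\rho_{n+1}-\nu_1\le\rho_{n+1}-\omega_1\nu_1\le\eta\rho_{n+1}\le\frac{\eta\nu_1}{1-\eta}\le5\epsilon_0\nu_1 .
\]
Combining these bounds with those for $d\ge2$ proves the lemma.
\end{proof}

\subsubsection{Completion of the Proof}
We first prove (ii).
By Lemma~\ref{lem_def}, $\Lambda-\lambda_1=\rho_{n+1}-\nu_1\ge0$.
Write $\rho_{n+1}=\rho_n\cosh^2(\beta/m)$ with $\beta>0$.
Since $D\le\cosh^2\tau$,
\[
\cosh^2\beta=t_n\le D\cosh^2\alpha_n\le\cosh^2(\tau+\alpha_n).
\]
Hence $\beta\le2\tau+3\le m$ by Lemma~\ref{lem_prog}.
Using $\rho_n<\nu_1\le e^2\Delta$, we obtain
\[
\Lambda-\lambda_1\le\rho_n\sinh^2(\beta/m)\le(e\sinh1)^2(\beta/m)^2\Delta .
\]
Since $(e\sinh1)^2<11$, Eq.~\eqref{eq_main2} follows.

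We next prove (iii).
The hypothesis gives $mD^{-1/m}\ge m-\ln D\ge(\tau+3)/\sqrt\gamma$.
By Lemmas~\ref{lem_shift} and~\ref{lem_prog},
\[
\nu_1-\rho_n=\nu_1\tanh^2\frac{\alpha_n}{m}\le D^{2/m}\Delta\,\frac{(\tau+3)^2}{m^2}\le\gamma\Delta=\nu_1-\nu_2 .
\]
Hence Lemma~\ref{lem_last} applies, and $\Lambda-\lambda_1\le5e^2\epsilon_0\Delta\le\varepsilon_\tau\Delta$.
Equation~\eqref{eq_Pj}, Lemmas~\ref{lem_norm} and~\ref{lem_last}, and $n\ge3$ give
\[
\|P_{n+1}-u_1u_1^\top\|_1\le9\epsilon_0+30n\epsilon_0\le33n\epsilon_0 .
\]
The same quantity bounds $|1-\tr P_{n+1}|$.
By Eq.~\eqref{eq_P} and $\|P_-\|_1\le14$,
\[
\|P_\Lambda-u_1u_1^\top\|_1\le15\cdot33\,n\epsilon_0\le\varepsilon_\tau .
\]
Since $P_\Lambda$ is a polynomial in $H$, we can write $P_\Lambda-u_1u_1^\top=\sum_dp_du_du_d^\top$ with $\sum_d|p_d|\le\varepsilon_\tau$.
Applying $\cT$ gives $\|\nabla\Lambda-\nabla\lambda_1\|=\|\sum_dp_dg_d\|\le\varepsilon_\tau G$. \qed

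\subsection{Proof for Theorem~\ref{th_T}}\label{app_T}
\subsubsection{First and Second Derivatives}
Differentiating Eq.~\eqref{eq_model} gives $\partial_dy=W_dh+AF'\partial_dy$.
Since $AF'$ is strictly lower triangular, $R$ exists.
The Jacobians of $y$ and $r$ are therefore $X$ and $F'X$, and
\begin{equation}
\partial_dL=\sum_i\delta_i^\top W_dh_i . \label{eq_grad}
\end{equation}
The definition of $\delta$ is equivalent to
\begin{equation}
\delta=\ell'+F'A^\top\delta. \label{eq_back}
\end{equation}
Differentiating it gives $\partial_d\delta=CX_{:d}+F'V_{:d}+F'A^\top\partial_d\delta$.
Thus the Jacobian of $\delta$ is $Z$, and that of $A^\top\delta$ is $V+A^\top Z$.
Differentiating Eq.~\eqref{eq_grad} now gives $H=\sum_i(U_i^\top Z_i+V_i^\top F_i'X_i)$.
This equals $\sum_iJ_i^\top\Gamma_iJ_i$, because
\begin{equation}
\Gamma J=\begin{bmatrix}Z\\F'X\end{bmatrix}. \label{eq_GJ}
\end{equation}

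\subsubsection{Completion of the Proof}
Hold $P$ fixed, and let $\cD=\sum_{k,l}P_{kl}\partial_k\partial_l$.
By the symmetry of third derivatives, $\cT(P)_d=\cD(\partial_dL)$.
For scalar functions $\varphi$ and $\chi$,
\begin{equation}
\cD(\varphi\chi)=\varphi\,\cD\chi+\chi\,\cD\varphi+2\nabla\varphi^\top P\nabla\chi . \label{eq_prod}
\end{equation}
The chain rule gives $\cD r=F'\cD y+F''\dg\Sigma$.
Since $W$ is affine in $\theta$, Eq.~\eqref{eq_prod} gives $\cD y=A\,\cD r+2\xi$.
Solving these two equations shows that $\cD y=\ddot y$ and $\cD r=\ddot r$, as in Eq.~\eqref{eq_ydd}.
In the same way,
\[
\cD\ell'=\ell''\ddot y+\ell'''[\Sigma],\qquad \cD(\dg F')=F''\ddot y+F'''\dg\Sigma,\qquad \cD(A^\top\delta)=A^\top\cD\delta+2\zeta .
\]
The Jacobian of $\dg F'$ is $F''X$.
Applying $\cD$ to Eq.~\eqref{eq_back} therefore yields
\begin{align*}
\cD\delta={}&C\ddot y+\ell'''[\Sigma]+F'''\diag(A^\top\delta)\dg\Sigma\\
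&+F'(A^\top\cD\delta+2\zeta)+2F''\dg\big((V+A^\top Z)PX^\top\big).
\end{align*}
Since $(E-F'A^\top)^{-1}=R^\top$, we obtain $\cD\delta=\ddot\delta$, as in Eq.~\eqref{eq_ddd}.
Applying Eq.~\eqref{eq_prod} to Eq.~\eqref{eq_grad} gives Eq.~\eqref{eq_T}. \qed

\subsection{Proof for Theorem~\ref{th_K}}\label{app_K}
If $\theta_d$ is the weight from unit $b$ to unit $a$, then
\begin{equation}
A_d=e_ae_b^\top,\qquad U_{:d}=r_be_a,\qquad V_{:d}=\delta_ae_b. \label{eq_cols}
\end{equation}
If $\theta_d$ is a bias or an input weight of unit $a$, then $A_d=0$, $V_{:d}=0$, and $U_{:d}$ is $e_a$ times the corresponding entry of $h$.
Summing the outer products of these columns gives $J_iJ_j^\top=K_{ij}$.

Let $\hat J$ be the vertical stack of $J_1,\dots,J_I$.
Then $H=\hat J^\top\hat\Gamma\hat J$ and $K=\hat J\hat J^\top$, so the trace formula follows from cyclicity.
Moreover, $\hat JH=K\hat\Gamma\hat J$, and hence $\hat JP=\pi(K\hat\Gamma)\hat J$.
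This proves the formula for $J_iPJ_i^\top$.
Together with Eq.~\eqref{eq_GJ}, it also gives
\[
Z_iP=\sum_j(\Omega_{ij}^{11}U_j+\Omega_{ij}^{12}V_j),\qquad F_i'X_iP=\sum_j(\Omega_{ij}^{21}U_j+\Omega_{ij}^{22}V_j).
\]
For a weight as in Eq.~\eqref{eq_cols}, we obtain
\begin{align*}
A_d(F_i'X_iP)_{:d}&=e_a\sum_j\big((\Omega_{ij}^{21})_{ba}r_{jb}+(\Omega_{ij}^{22})_{bb}\delta_{ja}\big),\\
A_d^\top(Z_iP)_{:d}&=e_b\sum_j\big((\Omega_{ij}^{11})_{aa}r_{jb}+(\Omega_{ij}^{12})_{ab}\delta_{ja}\big).
\end{align*}
Summing over the pairs with $\Pi_{ab}=1$ gives $\xi_i$ and $\zeta_i$. \qed

\subsection{Proof for Theorem~\ref{th_low}}\label{app_low}
\subsubsection{A Network with Prescribed Eigenvalue Gradients}
Consider $z=c+v\tanh(b+w^\top x)$ with $x\in\mathbb{R}^M$, so that $D=M+3$.
Let $a_d>0$ and $t_d\in[-1,1]$ for $1\le d\le M$.
For each $d$, the training set contains the two points $\pm\sqrt{a_d(1+t_d)}\,e_d$ with label $0$ and the two points $\pm\sqrt{a_d(1-t_d)}\,e_d$ with label $1$.

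\begin{lemma}\label{lem_net}
The point $(w,b,c,v)=(0,0,0,1)$ is a local minimum of the binary CE loss.
The eigenvalues of its Hessian are $a_1,\dots,a_M,2M,0,0$.
In a suitable orthonormal eigenbasis, the corresponding vectors $\cT(uu^\top)$ are
\[
2a_d(e_v-2t_de_b)\quad(1\le d\le M),\qquad 2Me_v,\qquad 0,\qquad 0 .
\]
\end{lemma}
\begin{proof}
Put $\tilde v=v-1$ and $y=b+w^\top x$.
Up to terms of order four in $(w,b,c,\tilde v)$,
\[
\ell_i=\ln2+(\tfrac12-q_i)z_i+\tfrac18z_i^2,\qquad z=c+(1+\tilde v)y-\tfrac13y^3 .
\]
Each class has $2M$ points and is symmetric under $x\mapsto-x$.
In addition,
\[
\sum_ix_ix_i^\top=4\diag(a_d),\qquad \sum_i(\tfrac12-q_i)x_ix_i^\top=2\diag(a_dt_d).
\]
Hence, up to terms of order four,
\begin{equation}
L=4M\ln2+\frac M2(b+c)^2+M\tilde v\,b(b+c)+\frac12\sum_{d=1}^Ma_d(1+2\tilde v-4t_db)w_d^2 . \label{eq_taylor}
\end{equation}
The Hessian has the eigenvectors $e_{w_d}$, $(e_b+e_c)/\sqrt2$, $(e_b-e_c)/\sqrt2$, and $e_v$, with the stated eigenvalues.
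Along these vectors, the second derivatives of the cubic part of Eq.~\eqref{eq_taylor} are $a_d(2\tilde v-4t_db)$, $2M\tilde v$, $0$, and $0$.
Their gradients are the stated vectors.

Finally, every point of the surface $\{w=0,\ c=-v\tanh b\}$ is critical, because all $z_i$ vanish there and $\sum_i(\frac12-q_i)=0$, $\sum_i(\frac12-q_i)x_i=0$.
At the given point, the Hessian is positive semidefinite, and its kernel is the tangent plane of this surface.
By the Morse-Bott lemma, the point is a local minimum.
\end{proof}

Let $\pi$ be a polynomial of degree less than $m$, and put $\chi(x)=x\pi(x)$.
Lemma~\ref{lem_net} gives
\begin{equation}
\cT(\pi(H))=2\sum_{d=1}^M\chi(a_d)(e_v-2t_de_b)+\chi(2M)e_v . \label{eq_span}
\end{equation}
By Eq.~\eqref{eq_Tdef}, these vectors are exactly the linear combinations of the gradients of the first $m$ traces.

\subsubsection{Choice of the Spectrum}
Put $M=D-3$, $a_1=2M/(1-\gamma)$, and $\kappa_j=M(1-\cos(j\pi/m))$ for $0\le j\le m$.
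Then $0=\kappa_0<\dots<\kappa_m=2M<a_1$.
Let $l_j=\prod_{k\ne j}(a_1-\kappa_k)/(\kappa_j-\kappa_k)$.
Since $\deg\chi\le m$ and $\chi(0)=0$, Lagrange interpolation gives
\begin{equation}
\chi(a_1)=\sum_{j=1}^ml_j\chi(\kappa_j). \label{eq_lag}
\end{equation}
The sign of $l_j$ is $(-1)^{m-j}=T_m(\kappa_j/M-1)$.
Interpolating $T_m(x/M-1)$ therefore gives
\[
\sum_{j=0}^m|l_j|=T_m\Big(\frac{1+\gamma}{1-\gamma}\Big)=\Theta .
\]
Let $a_2,\dots,a_M$ take the value $\kappa_j$ exactly $n_j\ge1$ times for $1\le j\le m$, where $\sum_jn_j=D-4$.
Then $\lambda_1=a_1$, $\lambda_2=2M$, and $\lambda_D=0$, so the relative gap is $\gamma$.
Moreover,
\begin{equation}
\nabla\lambda_1=2a_1(e_v-2t_1e_b),\qquad G\le2\sqrt5\,a_1. \label{eq_g1}
\end{equation}

\subsubsection{Completion of the Proof}
For (a), the hypothesis on $D$ allows us to choose $n_j\ge2\varepsilon|l_j|$.
Put $t_1=2\varepsilon$, and put $t_d=-2\varepsilon l_j/n_j\in[-1,1]$ when $a_d=\kappa_j$.
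By Eq.~\eqref{eq_lag}, $\sum_dt_d\chi(a_d)=0$.
Thus every vector in Eq.~\eqref{eq_span} is a multiple of $e_v$.
By Eq.~\eqref{eq_g1}, its distance from $\nabla\lambda_1$ is at least $8\varepsilon a_1>\varepsilon G$.

For (b), let $\iota_m=1$ and $\iota_j=0$ for $j<m$.
The hypothesis on $D$ allows us to choose $n_j\ge3|l_j|+\iota_j$.
Put $t_1=1$, so that $G=\|\nabla\lambda_1\|$.
When $a_d=\kappa_j$, put
\[
t_d=-\frac12-\frac1{n_j}\Big(\frac32l_j+\frac38\iota_j\Big)\in[-1,0].
\]
By Eq.~\eqref{eq_lag}, $\sum_d(t_d+\frac12)\chi(a_d)=-\frac38\chi(2M)$.
Equations~\eqref{eq_span} and~\eqref{eq_g1} then give
\begin{align*}
\cT(\pi(H))^\top\nabla\lambda_1
&=4a_1\Big(\sum_d(1+4t_d)\chi(a_d)+\frac12\chi(2M)\Big)\\
&=-4a_1\Big(\sum_d\chi(a_d)+\chi(2M)\Big)=-4\lambda_1\tr\big(H\pi(H)\big).
\end{align*}
For $\Phi$ as in (b), the chain rule gives $\mathrm{d}\Phi=\tr(\pi(H)\,\mathrm{d}H)$ for some $\pi$ of degree less than $m$.
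Hence $\nabla\Phi=\cT(\pi(H))$.
Differentiating $\Phi(sH)=s\Phi(H)$ at $s=1$ gives $\tr(H\pi(H))=\Phi$, which proves Eq.~\eqref{eq_wrong}. \qed

\subsection{Proof for Corollary~\ref{cor}}\label{app_cor}
Put $u=\ln(D/\varepsilon)$.
The hypotheses force $D\to\infty$ and $u\to\infty$.

For the upper bound, take $\tau=u/2+2\ln u$, and let $m$ be the least even integer with $m\ge(\tau+3)/\sqrt\gamma+2\tau$.
Then $m=(1+o(1))u/(2\sqrt\gamma)$.
In particular, $m\le D$ eventually, so $n=O(u)$ and $\varepsilon_\tau=500n\tau\varepsilon/u^4\le\varepsilon$ eventually.
Since $m\ge2\tau+3$ and $2\tau\ge\ln D$, Theorem~\ref{th_main}(iii) applies at every point with relative gap at least $\gamma$.

For the lower bound, take $m=\lfloor\ln(D/(4\varepsilon))/(2\operatorname{artanh}\sqrt\gamma)\rfloor$.
Then $m\le D/4$ and $\Theta\le D/(4\varepsilon)$, so $2\varepsilon\Theta+m+4\le D$ once $D\ge16$.
Theorem~\ref{th_low}(a) gives $m^*>m=(1-o(1))u/(2\sqrt\gamma)$. \qed

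\begin{thebibliography}{99}
\bibitem{hochreiter} S.~Hochreiter and J.~Schmidhuber, ``Flat minima,'' \emph{Neural Computation}, vol.~9, pp.~1--42, 1997.
\bibitem{omae1} Y.~Omae, K.~Sakai, Y.~Kakimoto, M.~Sasaki, Y.~Sakai, and H.~Takahashi, ``Wolkowicz-Styan upper bound on the Hessian eigenspectrum for cross-entropy loss in nonlinear smooth neural networks,'' arXiv:2604.10202, 2026.
\bibitem{omae2} Y.~Omae, K.~Sakai, Y.~Kakimoto, M.~Sasaki, Y.~Sakai, and H.~Takahashi, ``Closed-form steepest descent direction toward flat minima: Reducing upper bounds on the loss Hessian eigenspectrum in neural networks,'' arXiv:2606.28662, 2026.
\bibitem{foret} P.~Foret, A.~Kleiner, H.~Mobahi, and B.~Neyshabur, ``Sharpness-aware minimization for efficiently improving generalization,'' in \emph{ICLR}, 2021.
\bibitem{liu} Y.~Liu, S.~Yu, and T.~Lin, ``Hessian regularization of deep neural networks: A novel approach based on stochastic estimators of Hessian trace,'' \emph{Neurocomputing}, vol.~536, 2023.
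\bibitem{pearlmutter} B.~A. Pearlmutter, ``Fast exact multiplication by the Hessian,'' \emph{Neural Computation}, vol.~6, pp.~147--160, 1994.
\bibitem{sandler} A.~Sandler, D.~Klabjan, and Y.~Luo, ``Non-convex optimization with spectral radius regularization,'' arXiv:2102.11210, 2021.
\bibitem{han} I.~Han, H.~Avron, and J.~Shin, ``Stochastic Chebyshev gradient descent for spectral optimization,'' arXiv:1802.06355, 2018.
\bibitem{saad} Y.~Saad, \emph{Numerical Methods for Large Eigenvalue Problems}, revised ed. SIAM, 2011.
\bibitem{bishop} C.~Bishop, ``Exact calculation of the Hessian matrix for the multilayer perceptron,'' \emph{Neural Computation}, vol.~4, pp.~494--501, 1992.
\bibitem{bolshim} M.~Bolshim and A.~Kugaevskikh, ``Inter-layer Hessian analysis of neural networks with DAG architectures,'' arXiv:2604.11639, 2026.
\bibitem{singh} J.~Singh, E.~Monzio Compagnoni, and A.~Orvieto, ``How the Hessian-spectrum of neural networks depends on data,'' arXiv:2607.13631, 2026.
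\bibitem{ws} H.~Wolkowicz and G.~P.~H. Styan, ``Bounds for eigenvalues using traces,'' \emph{Linear Algebra and its Applications}, vol.~29, pp.~471--506, 1980.
\bibitem{nesterov} Y.~Nesterov, ``Smoothing technique and its applications in semidefinite optimization,'' \emph{Mathematical Programming}, vol.~110, pp.~245--259, 2007.
\bibitem{anari} N.~Anari, S.~Oveis Gharan, A.~Saberi, and N.~Srivastava, ``Approximating the largest root and applications to interlacing families,'' in \emph{SODA}, 2018, arXiv:1704.03892.
\bibitem{li} R.~Li et al., ``Forward Laplacian: A new computational framework for neural network-based variational Monte Carlo,'' arXiv:2307.08214, 2023.
\bibitem{rivlin} T.~J. Rivlin, \emph{Chebyshev Polynomials: From Approximation Theory to Algebra and Number Theory}, 2nd ed. Wiley, 1990.
\end{thebibliography}
\end{document}
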